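# SIGNED GOSSIP AND THE LIMITS OF DATA INJECTION ATTACKS ON DECENTRALIZED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wu *et al.* showed that insiders who broadcast a fixed target plus vanishing noise can take over the distributed projected gradient (DPG) method. We determine how far this extends when the weights and the diminishing step sizes are chosen in advance. First, every schedule of nonnegative weights that solves the attack-free problem can be taken over by any single agent, provided the gradients are bounded. Second, arbitrarily small negative weights defeat the attack. Given a bound $\zeta(t)\to0$ on the noise, the unmodified recursion then minimizes the trustworthy agents' convex objective exactly, for any number of attackers, as long as the trustworthy agents stay connected. Third, we find the price of this immunity. For unconstrained smooth strongly convex problems and regularly decaying $\zeta$, the best error achievable along all iterates is of order $(1/t+\zeta(t))^{1/3}$. Against attacks independent of the weights, randomization improves this to $(1/t+\zeta(t)^2)^{1/3}$, up to a logarithmic factor. No schedule withstands all vanishing noise.

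***Index Terms*—** Decentralized optimization, data injection attack, signed weights, lower bounds.

## 1. INTRODUCTION

Gossip-based optimization methods alternate local gradient steps with linear averaging among neighbors [2]. Linear averaging is regarded as defenseless against a stubborn agent, one that keeps repeating the same value [3, Prop. 7], [4, Prop. 4.3]. Wu, Wai, Scaglione, Nedić and Leshem [1] proved that stubborn agents disguised by vanishing noise control DPG even on time varying graphs. They also gave a detector, which pools many instances and relies on a gap between the attackers' mean target and the mean initial state.

Existing defenses add information or give up exactness. Further detectors use training data [5] or relayed two-hop messages [6]. Trimming needs a robust graph and guarantees only a point in the convex hull of the local minimizers [4]. Clipping tolerates a limited weight of attackers and leaves a bias [7]. Total variation penalties [3] and linear anchoring [8] also leave a bias. Yemini *et al.* [9] recover the exact optimum with any number of attackers, but need a side channel of trust observations. Several of these works allow arbitrary Byzantine messages. We stay with the attack model of [1].

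We show that in this model the weakness lies in the *nonnegativity* of the weights. With nonnegative weights, solving the attack-free problem already implies vulnerability (Proposition 1). With signed weights and a known bound on the decay of the noise, DPG reaches the exact optimum of the trustworthy agents in one instance, without detection, memory or side information (Propositions 2 and 3). Lower bounds over all weight schedules show that our rates are optimal, up to a logarithm in the randomized case, and that the noise bound cannot be dropped (Propositions 4 and 5).

Negative weights have been used to speed up averaging [10], and vanishing weights to suppress link noise [11]. Oscillations that cancel to first order and act at second order are the principle of vibrational control [12]. To our knowledge, their use for cancelling stubborn agents is new, as are the lower bounds.

## 2. DISTRIBUTED PROJECTED GRADIENT

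Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ agents and $m$ edges. The agents split into attackers $A$, possibly none, and trustworthy agents $N\ne\emptyset$. The latter wish to solve
$$\min_{\theta\in\mathcal C}\ f_N(\theta):=\frac1{|N|}\sum_{i\in N}f_i(\theta),\tag{1}$$
where $\mathcal C\subseteq\mathbb R^d$ is closed and convex and each $f_i:\mathbb R^d\to\mathbb R$ is differentiable. Starting from $\theta_i(1)\in\mathcal C$, each $i\in N$ runs
$$\theta_i(t+1)=\mathcal P_{\mathcal C}\big(\bar\theta_i(t)-\gamma(t)\nabla f_i(\bar\theta_i(t))\big),\qquad \bar\theta_i(t)=\sum_{j\in V}W_{ij}(t)\theta_j(t).\tag{2}$$
A *schedule* is a deterministic or random sequence $(W(t),\gamma(t))_{t\ge1}$ that satisfies the following.

**H1.** *The sequence is drawn in advance and does not react to the objectives, states or attackers. It satisfies $W(t)\mathbf 1=\mathbf 1$, and $W_{ij}(t)=0$ for distinct non-adjacent $i,j$. Moreover, $\gamma(t)\ge0$ and $\gamma(t)\to0$.*

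As in [1], each attacker transmits
$$\theta_j(t)=x_j+z_j(t),\qquad x_j\in\mathcal C,\quad z_j(t)\to0.\tag{3}$$
The attack is *coordinated* if all $x_j$ equal one target $x$. We invoke two more assumptions when needed.

**H2.** *There is $M$ such that $\|\nabla f_i\|\le M$ at all points within distance one of $\mathcal C$, for all $i\in N$.*

**H3.** *The induced subgraph $G[N]$ is connected.*

Our point of departure is the following result.

**Fact 1** ([1, Prop. 1]). *Suppose the gradients are bounded, $W(t)\ge0$, and the weights of active links, including self-loops, are bounded away from zero. Suppose also that within every window of some fixed length, the active links connect $N$ and some trustworthy agent hears an attacker. Then a coordinated attack drives all trustworthy states to $x$.*

When (1) has a unique solution $\theta^\star$, define the error
$$\mathcal E(t):=\max_{i\in N}\|\theta_i(t)-\theta^\star\|.$$
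Our negative results use only the scalar *test problems*
$$f_i(\theta)=\tfrac h2(\theta-y_i)^2,\qquad h\in[1,2],\quad |y_i|\le1,\quad|\theta_i(1)|\le1.\tag{4}$$
They hold whether one fixes $\mathcal C=\mathbb R$ or $\mathcal C=[-2,2]$ in (4). A schedule is *exact* if, without attackers, $\mathcal E(t)\to0$ almost surely (a.s.) on every test problem.

## 3. COORDINATED ATTACK ON GENERAL SCHEDULES

One might try to escape Fact 1 through fading weights, long silences or random topologies. None of these can work.

**Proposition 1.** *Consider an exact schedule with $W(t)\ge0$ for all $t$. Under H2, for every nonempty $A$ and every coordinated attack,*
$$\lim_{t\to\infty}\max_{i\in N}\|\theta_i(t)-x\|=0\quad\text{a.s.}$$

The proof is in Appendix 5.1. Exactness replaces all the connectivity and weight bounds of Fact 1.

### 3.1. Cancelling the Attackers

An *envelope* is a nonincreasing sequence $\zeta(t)\in[0,1]$ tending to zero. A *$\zeta$-attack* is an attack (3), coordinated or not, with $\|z_j(t)\|=O(\zeta(t))$. For $\kappa\in\{1,2\}$ put
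$$\lambda_\kappa(t):=\big(1/t+\zeta(t)^\kappa\big)^{1/3}.$$
We call $\zeta$ *regular* if $\lambda_\kappa(t)=O(\lambda_\kappa(2t))$ for both values of $\kappa$. Zero, geometric, polynomial and logarithmic envelopes are regular.

**The Schedule.** Fix $\alpha>0$, $\beta\in(0,1/2]$ and $\kappa\in\{1,2\}$. Let $e_1,e_2,\dots$ run cyclically through $E$, and let $L_e$ be the Laplacian of the single edge $e$. Set
$$\beta_k=\beta k^{-1/3},\qquad \gamma_k=\alpha/k,\qquad b_k=s_k\beta_k.$$
For $\kappa=1$ take $s_k=1$. For $\kappa=2$ let the $s_k$ be independent uniform signs.

Let $\tau_1=1$, and let $\tau_k$ be the first $t\ge\tau_{k-1}+2$ with $\zeta(t)^\kappa\le1/k$. The $k$th *block* consists of the two rounds
$$\begin{aligned}W(\tau_k)&=I-\tfrac{b_k}{1+b_k}L_{e_k},&\gamma(\tau_k)&=0,\\ W(\tau_k+1)&=I+b_kL_{e_k},&\gamma(\tau_k+1)&=\gamma_k.\end{aligned}\tag{5}$$
In all other rounds $W(t)=I$ and $\gamma(t)=0$. These matrices are symmetric and tend to $I$. For $\kappa=1$, no entry is below $-\beta$.

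When $b_k>0$, an agent steps toward its partner and then away from it. A stubborn partner has not moved, and the second step undoes the first. A trustworthy partner has come closer, so the second step is shorter and some averaging remains. To make this precise, write $\theta^k:=(\theta_i(\tau_k))_{i\in N}$.

**Lemma 1.** *Suppose that $b_k>0$, or that $\mathcal C=\mathbb R^d$ and $b_k>-1$. Then*
$$\theta_i^{k+1}=\mathcal P_{\mathcal C}\big(\psi_i^k-\gamma_k\nabla f_i(\psi_i^k)\big),\qquad\psi^k=S_k\theta^k+\xi^k,\tag{6}$$
*where $S_k=I-\frac{b_k^2}{1+b_k}L_{e_k}$ if $e_k\subseteq N$, and $S_k=I$ otherwise. The vector $\xi^k$ is zero unless $e_k=\{i,j\}$ with $i\in N$ and $j\in A$. In that case only $\xi_i^k$ can be nonzero, and*
$$\|\xi_i^k\|\le|b_k|\big(\|z_j(\tau_k)\|+\|z_j(\tau_k+1)\|\big).$$
*If $\mathcal C=\mathbb R^d$, then $\xi_i^k=b_k\big(z_j(\tau_k)-z_j(\tau_k+1)\big)$.*

The attackers thus act only through their noise. This yields exact immunity.

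**Proposition 2.** *Assume H2 and H3, let each $f_i$ be convex, and let (1) have a solution. Fix any envelope $\zeta$ and use (5) with $\kappa=1$. Under every $\zeta$-attack, all $\theta_i(t)$, $i\in N$, converge to a common solution of (1).*

**Proposition 3.** *Assume H3 and $\mathcal C=\mathbb R^d$. Let each $\nabla f_i$ be Lipschitz and let $f_N$ be $\mu$-strongly convex. Fix a regular envelope $\zeta$ and use (5) with $\alpha\ge1/\mu$.*

*(a) For $\kappa=1$, every $\zeta$-attack gives $\mathcal E(t)=O(\lambda_1(t))$.*

*(b) For $\kappa=2$, every $\zeta$-attack independent of the signs gives, a.s.,*
$$\mathcal E(t)=O\Big(\lambda_2(t)\sqrt{\log(1/\lambda_2(t))}\Big).$$

The proofs are in Appendices 5.2 and 5.3. The implied constants may depend on the graph, the parameters and the run. Propositions 2 and 3(a) hold pathwise, so there the attackers may know the schedule and adapt their noise to all states.

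### 3.2. Limits of Cancellation

We now allow arbitrary schedules. Their weights may be random, asymmetric, unbounded and of either sign.

**Noiseless Attack.** The exponent $1/3$ is forced by one attacker at an unknown location, even on a complete graph.

**Proposition 4.** *Let $G$ have no cut vertex. No schedule achieves $\mathcal E(t)=o(t^{-1/3})$ a.s. on all test problems with $|A|\le1$, even if the attacker always transmits the constant $1$.*

**Noisy Attack.** The dependence on $\zeta$ is also forced. The next result concerns guarantees over all test problems and all coordinated attacks satisfying H3, including $A=\emptyset$.

**Proposition 5.** *The following hold on every connected graph with $n\ge2$.*

*(a) For every envelope $\zeta$, no deterministic schedule guarantees $\mathcal E(t)=o(\lambda_1(t))$ against $\zeta$-attacks.*

*(b) For every envelope $\zeta$, no schedule guarantees $\mathcal E(t)=o(\lambda_2(t))$ a.s. against $\zeta$-attacks independent of the schedule.*

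*(c) For every schedule there is an envelope $\zeta$ for which it fails to guarantee $\mathcal E(t)\to0$ a.s. against $\zeta$-attacks independent of the schedule.*

The proofs are in Appendices 5.4 and 5.5. The attacks used for Proposition 5 leave only one or two trustworthy agents. It was known that an attacker who runs the protocol on a fake objective defeats any exact algorithm [4, Thm. 4.4]. The attackers in (b) and (c) are much weaker: they read no messages, and their noise consists of scaled coin flips.

## 4. EXAMPLES AND CONCLUSIONS

Take one block with $b_k=1/2$, ignore the gradient step, and let the two endpoints hold $(0,1)$. If both are trustworthy, they move to $(1/3,2/3)$ and then to $(1/6,5/6)$. If the second is stubborn, the first moves to $1/3$ and back to $0$.

Propositions 3 and 5 give the optimal rates below. The last column is determined up to the factor $\sqrt{\log(1/\lambda_2)}$.

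| Noise envelope | Deterministic schedule | Random schedule, independent attack |
|---|---|---|
| zero, or geometric as in the experiments of [1] | $t^{-1/3}$ | $t^{-1/3}$ |
| $t^{-a}$, $a>0$ | $t^{-\min\{1,a\}/3}$ | $t^{-\min\{1,2a\}/3}$ |
| $1/\log(t+2)$ | $(\log t)^{-1/3}$ | $(\log t)^{-2/3}$ |

These rates concern every iterate, as Fact 1 does. If only the states at the ends of blocks matter, noiseless attackers can be handled more cheaply. With $b_k\equiv1$, Lemma 1 shows that those states coincide with the iterates of ordinary pairwise-averaging DPG on $G[N]$.

In summary, the takeover theorem of [1] extends to every exact nonnegative schedule, and it fails once arbitrarily small negative weights are allowed. Our defense does not cover arbitrary Byzantine messages, and our lower bounds concern recursion (2) under H1. We leave open the logarithmic gap for random schedules, and the optimal dependence on $\zeta$ when there is at most one attacker.

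## 5. APPENDIX

### 5.1. Proof of Proposition 1

We first set up notation for the test problems, which is reused in Appendices 5.4 and 5.5. Each $\gamma(t)$ has at most countably many atoms. Hence we can fix $h\in[1,2]$ such that a.s. $h\gamma(t)\ne1$ for all $t$. Put
$$g(t):=h\gamma(t),\qquad B(t):=(1-g(t))W(t).$$
In a test run whose error tends to zero, the projection is eventually inactive. Thus, for large $t$,
$$\theta_i(t+1)=\sum_{j\in V}B_{ij}(t)\theta_j(t)+g(t)y_i,\qquad i\in N.\tag{7}$$
The *baseline run* has $A=\emptyset$, $y=0$ and all initial states equal to $1$. Its states share a common nonzero value, which is eventually multiplied by $1-g(t)$ in each round. Its convergence to zero forces $\sum_tg(t)=\infty$. Each argument uses finitely many test runs, so we may fix a realization on which all their almost sure guarantees hold.

Now fix $j\in A$ and $\delta>0$. For large $t$, let $s=s(t)<t$ be the largest index with $\sum_{l=s}^{t-1}g(l)\ge\delta$. Then $s(t)\to\infty$, and this sum is eventually at most $2\delta$. Define
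$$\Phi(t,l):=W(t-1)\cdots W(l),\qquad\Pi_l:=\prod_{l\le l'<t}(1-g(l')),$$
with $\Phi(t,t)=I$ and $\Pi_t=1$.

Consider the attack-free test run with $y_j=1$ and all other $y_i=0$. By (7),
$$\theta_i(t)=\Pi_s[\Phi(t,s)\theta(s)]_i+\sum_{l=s}^{t-1}g(l)\Pi_{l+1}\Phi_{ij}(t,l+1).$$
Both $\theta_i(t)$ and $[\Phi(t,s)\theta(s)]_i$ tend to $1/n$, by exactness and because $\Phi$ is stochastic. The coefficients $g(l)\Pi_{l+1}$ are nonnegative and sum to $1-\Pi_s\ge1-e^{-\delta}$. So a weighted average of the numbers $\Phi_{ij}(t,l+1)$ tends to $1/n$. For large $t$, one of them is at least $1/(2n)$.

Consider the Markov chain that starts from $i\in N$ at time $t$ and runs backward with transition matrices $W(t-1),\dots,W(s)$. We have shown that it visits $j$ with probability at least $1/(2n)$. Hence the restrictions $W_N$ of the weight matrices to $N\times N$ satisfy
$$W_N(t-1)\cdots W_N(s)\mathbf 1\le\big(1-\tfrac1{2n}\big)\mathbf 1.\tag{8}$$

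In the attacked run, let $\Delta_i(l)=\|\theta_i(l)-x\|$ and $\bar z=\sup_{l\ge s}\max_{j'\in A}\|z_{j'}(l)\|$. For large $t$ we have $\bar z\le1$, so H2 applies at $\bar\theta_i(l)$ for $l\ge s$. As in [1], nonexpansiveness of the projection gives
$$\Delta(l+1)-\bar z\mathbf 1\le W_N(l)\big(\Delta(l)-\bar z\mathbf 1\big)+\gamma(l)M\mathbf 1.$$
Iterating, and using (8) and $\gamma\le g$, we obtain
$$\|\Delta(t)\|_\infty\le\big(1-\tfrac1{2n}\big)\|\Delta(s)\|_\infty+\bar z+2\delta M.$$
By induction $\Delta$ is bounded. Taking upper limits then gives $\limsup_t\|\Delta(t)\|_\infty\le4n\delta M$. Since $\delta$ is arbitrary, the claim follows. ∎

### 5.2. Proof of Lemma 1

Write $b=b_k$ and $L=L_{e_k}$. Trustworthy agents outside $e_k$ only take the gradient step.

If $e_k\subseteq N$, the first projection is inactive, because either $W(\tau_k)$ is stochastic or $\mathcal C=\mathbb R^d$. Since $L^2=2L$,
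$$(I+bL)\Big(I-\frac b{1+b}L\Big)=I-\frac{b^2}{1+b}L.$$

Now let $e_k=\{i,j\}$ with $i\in N$ and $j\in A$. Put $z=z_j(\tau_k)$, $z'=z_j(\tau_k+1)$ and $c=(\theta_i^k+bx_j)/(1+b)\in\mathcal C$. After the first round, agent $i$ holds $\theta'=\mathcal P_{\mathcal C}\big(c+\frac b{1+b}z\big)$. Therefore
$$\psi_i^k=(1+b)\theta'-b(x_j+z')=\theta_i^k+(1+b)(\theta'-c)-bz'.$$
The term $(1+b)(\theta'-c)$ has norm at most $|b|\|z\|$, and it equals $bz$ when $\mathcal C=\mathbb R^d$. ∎

### 5.3. Proof of Propositions 2 and 3

Each $S_k$ is symmetric and stochastic, since $|b_k|\le1/2$. For $u=(u_i)_{i\in N}$, let $\hat u$ be the mean and let $\operatorname{dis}(u)=(\sum_i\|u_i-\hat u\|^2)^{1/2}$. Set $\epsilon_k=k^{-1/3}$ if $\kappa=1$, and $\epsilon_k=k^{-1/3}\sqrt{\log(k+1)}$ if $\kappa=2$. In both cases $\gamma_k=O(\beta_k^2\epsilon_k)$.

**Lemma 2.** *Assume H3 and let $H_k\ge1$ be nondecreasing. If $u^{k+1}=S_ku^k+O(\beta_k^2\epsilon_kH_k)$, then $\operatorname{dis}(u^k)=O(\epsilon_kH_k)$.*

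*Proof.* The case $|N|=1$ is trivial. Otherwise, any $m$ consecutive blocks use each edge once, so
$$S_{k+m-1}\cdots S_k=I-\beta_k^2L_N+o(\beta_k^2),$$
where $L_N$ is the Laplacian of the connected graph $G[N]$. Hence there are $c,K>0$ such that, for large $k$,
$$\operatorname{dis}(u^{k+m})\le(1-c\beta_k^2)\operatorname{dis}(u^k)+K\beta_k^2\epsilon_kH_{k+m}.$$
Suppose $\operatorname{dis}(u^k)\le K'\epsilon_kH_k$ with $K'\ge2K/c$. Then the right side is at most $K'(1-c\beta_k^2/2)\epsilon_kH_{k+m}$. For large $k$ this is at most $K'\epsilon_{k+m}H_{k+m}$, because $\epsilon_{k+m}/\epsilon_k\ge1-O(1/k)$ and $1/k=o(\beta_k^2)$. Choose $K'$ large enough to cover $m$ consecutive starting indices and apply induction. ∎

**Proposition 2.** Lemma 1 and the choice of $\tau_k$ give $\|\xi^k\|=O(k^{-4/3})$. All components of $S_k\theta^k$ lie in $\mathcal C$. So (6) and H2 give $\theta^{k+1}=S_k\theta^k+O(1/k)$, and Lemma 2 gives $\operatorname{dis}(\theta^k)=O(k^{-1/3})$. In particular, $f_i(\psi_i^k)=f_i(\hat\theta^k)+O(k^{-1/3})$.

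For any solution $\theta^\star$ of (1), put $R_k^2=\sum_{i\in N}\|\theta_i^k-\theta^\star\|^2$. Nonexpansiveness and convexity yield
$$\begin{aligned}R_{k+1}^2&\le(R_k+\|\xi^k\|)^2-2\gamma_k\sum_{i\in N}\big(f_i(\psi_i^k)-f_i(\theta^\star)\big)+O(\gamma_k^2)\\&\le\big(1+O(k^{-4/3})\big)R_k^2-2|N|\gamma_k\big(f_N(\hat\theta^k)-f_N(\theta^\star)\big)+O(k^{-4/3}).\end{aligned}$$
The subtracted term is nonnegative, and $k^{-4/3}$ is summable. Hence $R_k$ converges and the subtracted terms have a finite sum.

Since $\sum_k\gamma_k=\infty$, some subsequence of the bounded sequence $\hat\theta^k$ converges to a solution. Taking that solution as $\theta^\star$ gives $R_k\to0$. Finally, the states in the middle of block $k$ are within $O(\beta_k)$ of $\theta^k$, and nothing moves between blocks. ∎

**Proposition 3.** Let $\nu^k=\sum_{l\ge k}\xi^l$. We claim that $\nu^k=O(\epsilon_k)$. For $\kappa=1$ this follows from $\xi^l=O(l^{-4/3})$.

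For $\kappa=2$, condition on the attack. By Lemma 1, $\xi^l$ is $s_l$ times a fixed vector of norm $O(l^{-5/6})$. The series therefore converges a.s., and each coordinate of $\nu^k$ is sub-Gaussian with variance proxy $O(k^{-2/3})$. Hoeffding's inequality gives $\mathrm P(\|\nu^k\|>K\epsilon_k)=O(k^{-2})$ for a large constant $K$. The Borel–Cantelli lemma proves the claim a.s.

Put $u^k=\theta^k+\nu^k$. By (6),
$$u^{k+1}=S_ku^k+(I-S_k)\nu^k-\gamma_k\big(\nabla f_i(\psi_i^k)\big)_{i\in N},\qquad\psi^k=S_ku^k+O(\epsilon_k).\tag{9}$$
Define
$$H_k=1+\max_{l\le k,\,i\in N}\|u_i^l-\theta^\star\|,\qquad\eta_k=\|\hat u^k-\theta^\star\|,\qquad\bar\eta_k=1+\max_{l\le k}\eta_l.$$
The gradients in (9) are $O(H_k)$, so Lemma 2 gives $\operatorname{dis}(u^k)=O(\epsilon_kH_k)$. This is at most $H_k/2$ for large $k$. As $\|u_i^l-\theta^\star\|\le\eta_l+\operatorname{dis}(u^l)$, it follows that $H_k=O(\bar\eta_k)$.

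Averaging (9) over $N$ now gives
$$\hat u^{k+1}=\hat u^k-\gamma_k\nabla f_N(\hat u^k)+O(\gamma_k\epsilon_k\bar\eta_k).$$
For small $\gamma$, a gradient step on $f_N$ contracts distances by the factor $1-\mu\gamma$. Thus, for large $k$,
$$\eta_{k+1}\le(1-1/k)\eta_k+O(\epsilon_k\bar\eta_k/k).$$
Since $\sum_k\epsilon_k/k<\infty$, the sequence $\bar\eta_k$ is bounded. Then $k\eta_{k+1}\le(k-1)\eta_k+O(\epsilon_k)$, and summing gives $\eta_k=O(\epsilon_k)$. Including the $O(\beta_k)$ displacement in the middle of a block, we get $\mathcal E(t)=O(\epsilon_k)$ for $\tau_k\le t<\tau_{k+1}$.

It remains to compare $k$ with $t$. Let $t'=\lceil t/2\rceil$. If $\zeta(t')^\kappa>1/(k+1)$, then $1/k\le2\zeta(t')^\kappa$. Otherwise, induction gives $\tau_l\le t'+2(l-1)$ for all $l\le k+1$, so $t\le4k$. In both cases $k^{-1/3}=O(\lambda_\kappa(t'))$, which is $O(\lambda_\kappa(t))$ by regularity. Both rates follow. ∎

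### 5.4. Proof of Proposition 4

We use the notation of Appendix 5.1. Suppose the baseline run converges. Let $t_1$ be the first time from which $g\le1/2$ always holds. Split the later times greedily into *windows* $I_r=[t_r,t_{r+1})$ with
$$1\le\sum_{t\in I_r}g(t)\le2.$$
Over each window the baseline error is multiplied by at least $e^{-4}$. If that error is $O(\lambda(t))$ for a positive nonincreasing $\lambda$, then $\lambda(t_r)\ge ce^{-4r}$ for some $c>0$. Consequently,
$$\lambda(t_r)\le e^5\lambda(t_{r+1})\quad\text{for infinitely many }r.\tag{10}$$
We call these windows *good* for $\lambda$. They depend only on $\lambda$ and the schedule.

From now on, estimates are uniform over $t\in I_r$ as $r\to\infty$. We omit the argument $t$, and a superscript $+$ denotes time $t+1$. In all runs except the baseline, the trustworthy states start at zero.

Suppose a schedule achieves $o(t^{-1/3})$. Let column $j$ of $U(t)$ be the full state vector in the run with $y=0$ where the sole attacker $j$ transmits $1$. Let $\theta(t)$ be the state vector of the attack-free run with $y=(1,-1,0,\dots,0)$. All these runs have $\theta^\star=0$. Let $\varepsilon$ be their largest error on $[t_r,t_{r+1}]$. Along the windows that are good for $t^{-1/3}$, we have $t_{r+1}\varepsilon^3\to0$.

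We have $U=I+O(\varepsilon)$. Its off-diagonal entries obey (7), so $U^+=BU+D$ for some diagonal matrix $D$. Define
$$q=U^{-1}\mathbf 1=\mathbf 1+O(\varepsilon),\qquad v=U^{-1}\theta=O(\varepsilon).$$
From $B\mathbf 1=(1-g)\mathbf 1$ and $\theta^+=B\theta+gy$ we get
$$U^+(q^+-q)=g\mathbf 1-Dq,\qquad U^+(v^+-v)=gy-Dv.$$
The first identity shows that $D=O(\varepsilon+g)$. With $\rho=v_1/q_1=O(\varepsilon)$, the two identities give
$$q_1^+(\rho^+-\rho)=\Big[(U^+)^{-1}\big(g(y-\rho\mathbf 1)-D(v-\rho q)\big)\Big]_1.$$

The first coordinate of $D(v-\rho q)$ is zero, and the others are $O(\varepsilon^2+\varepsilon g)$. The off-diagonal entries of $(U^+)^{-1}$ are $O(\varepsilon)$. Therefore
$$\rho^+-\rho=g\,(1+O(\varepsilon))+O(\varepsilon^3).$$
Summing over $I_r$ yields $1\le O(\varepsilon)+O(t_{r+1}\varepsilon^3)$. The right side tends to zero along the good windows, a contradiction. ∎

### 5.5. Proof of Proposition 5

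Label the agents so that $\{1,2\}\in E$, and let $\hat B$ be the corresponding $2\times2$ block of $B$. Besides the baseline, we use the following noiseless runs, all with $\theta^\star=0$. If any of these runs fails to converge a.s., all three claims hold at once. So we may assume that they converge, and (7) gives the stated recursions for large $t$.

1. For $i=1,2$, take $N=\{i\}$, $x=1$ and $y_i=0$. Then $p_i:=1-\theta_i$ satisfies $p_i^+=B_{ii}p_i+g$.
2. Take $N=\{1,2\}$, $x=1$ and $y=0$. Then $q:=\mathbf 1-(\theta_1,\theta_2)^\top$ satisfies $q^+=\hat Bq+g\mathbf 1$.
3. Take $N=\{1,2\}$, $x=0$ and $y=(1,-1)^\top$. Then $v:=(\theta_1,\theta_2)^\top$ satisfies $v^+=\hat Bv+gy$.

Let $\varepsilon_r\to0$ bound their errors on $[t_r,t_{r+1}]$, and set $Q_r=\sum_{t\in I_r}|B_{12}B_{21}|$.

**Lemma 3.** *For large $r$, the products of $B_{11}$, or of $B_{22}$, over subintervals of $I_r$ lie in $[e^{-8}/4,\,4]$. Moreover, with absolute implied constants,*
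$$\max_{t\in I_r}\big(|B_{12}|+|B_{21}|\big)=O(\varepsilon_r),\qquad 1=O(\varepsilon_rQ_r).\tag{11}$$

*Proof.* We have $B_{ii}=(p_i^+/p_i)(1-g/p_i^+)$. Eventually $p_i\in[1/2,2]$ and $g\le1/4$. The first factors telescope, and each second factor lies in $[e^{-4g},1]$. This proves the bound on products. Next,
$$B_{12}q_2=(q_1^+-p_1^+)-B_{11}(q_1-p_1)=O(\varepsilon_r),$$
and $B_{21}$ is treated in the same way.

Let $\omega=\det[v,q]=O(\varepsilon_r)$. Taking determinants in $\hat B[v,q]=[v^+-gy,\ q^+-g\mathbf 1]$ gives
$$\omega^+=(B_{11}B_{22}-B_{12}B_{21})\,\omega+g\,(2+o(1)).$$
Divide by $p_1^+p_2^+$ and use the formula for $B_{ii}$. For $\tilde\omega=\omega/(p_1p_2)=O(\varepsilon_r)$ this yields
$$\tilde\omega^+-\tilde\omega=g\,(2+o(1))+O(\varepsilon_r|B_{12}B_{21}|).$$
Summing over $I_r$ proves the last claim. ∎

We add two noisy runs, both with $x=0$ and $y=0$. In the first, $N=\{1\}$, attacker $2$ transmits $\zeta(t)\sigma(t)$ with $\sigma(t)=\pm1$, and the other attackers transmit $0$. The second exchanges the roles of agents $1$ and $2$.

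In each part we assume, for contradiction, that the stated guarantee holds. Then these two runs also converge, and we enlarge $\varepsilon_r$ to the largest error of all the runs on $[t_r,t_{r+1}]$. Unrolling (7) over $I_r$ in the first noisy run gives
$$Z_r:=\sum_{t\in I_r}\pi(t)B_{12}(t)\zeta(t)\sigma(t),\qquad|Z_r|\le5\varepsilon_r,\tag{12}$$
where $\pi(t)=\prod_{t<l<t_{r+1}}B_{11}(l)\ge e^{-8}/4$. The symmetric statement holds for the second run.

Put $\zeta_r=\zeta(t_{r+1})$. For (a) and (b), with $\kappa=1$ and $\kappa=2$ respectively, it suffices to show that
$$\zeta_r^\kappa Q_r=O(\varepsilon_r^2)\tag{13}$$
on infinitely many windows that are good for $\lambda_\kappa$. Indeed, (11) gives $Q_r/t_{r+1}=O(\varepsilon_r^2)$. Adding (13) gives $\lambda_\kappa(t_{r+1})^3Q_r=O(\varepsilon_r^2)$. Since $1=O(\varepsilon_rQ_r)$, we obtain $\lambda_\kappa(t_{r+1})=O(\varepsilon_r)$. By (10), this contradicts $\varepsilon_r=o(\lambda_\kappa(t_r))$.

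**Part (a).** Let $\sigma(t)$ be the sign of $B_{12}(t)$. Then (12) gives $\zeta_r\sum_{I_r}|B_{12}|=O(\varepsilon_r)$. Together with $B_{21}=O(\varepsilon_r)$, this proves (13) for $\kappa=1$.

**Part (b).** Let the $\sigma(t)$ be independent uniform signs, independent of the schedule, and condition on the schedule. At least one of $\sum_{I_r}B_{12}^2$ and $\sum_{I_r}B_{21}^2$ is at least $Q_r$. In each window, let $Z_r$ refer to the corresponding run. Then $\mathrm EZ_r^2\ge c\zeta_r^2Q_r$ for an absolute constant $c>0$.

A weighted sum of independent signs satisfies $\mathrm EZ_r^4\le3(\mathrm EZ_r^2)^2$. The Paley–Zygmund inequality therefore gives
$$\mathrm P\big(Z_r^2\ge\tfrac14\mathrm EZ_r^2\big)\ge\tfrac3{16}.$$
These events are independent across windows. By the second Borel–Cantelli lemma, a.s. they occur infinitely often within any infinite set of windows determined by the schedule. For large $r$, their occurrence and (12) imply (13) with $\kappa=2$. Applying this to the good windows proves (b).

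**Part (c).** Lemma 3, applied to the noiseless runs alone, shows that $Q_r\to\infty$ a.s. Let $T_l=t_{r+1}$ for the first $r\ge l$ with $Q_r\ge l^2$. Choose deterministic integers $0=J_0<J_1<\cdots$ with $\mathrm P(T_l>J_l)\le2^{-l}$. Define $\zeta(t)=1/l$ for $J_{l-1}<t\le J_l$.

By the Borel–Cantelli lemma, a.s. $\zeta(T_l)\ge1/l$ for all large $l$. Hence infinitely many windows satisfy $\zeta_r^2Q_r\ge1$. Applying the argument of part (b) to these windows gives $1=O(\varepsilon_r^2)$ infinitely often. This contradicts $\varepsilon_r\to0$. ∎

## 6. REFERENCES

[1] S. X. Wu, H.-T. Wai, A. Scaglione, A. Nedić, and A. Leshem, "Data injection attack on decentralized optimization," in *Proc. IEEE ICASSP*, 2018.

[2] S. S. Ram, A. Nedić, and V. V. Veeravalli, "Distributed stochastic subgradient projection algorithms for convex optimization," *J. Optim. Theory Appl.*, vol. 147, no. 3, 2010.

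[3] W. Ben-Ameur, P. Bianchi, and J. Jakubowicz, "Robust consensus in distributed networks using total variation," arXiv:1309.7264.

[4] S. Sundaram and B. Gharesifard, "Distributed optimization under adversarial nodes," arXiv:1606.08939.

[5] S. X. Wu, G. Li, S. Zhang, and X. Lin, "Detection of insider attacks in distributed projected subgradient algorithms," arXiv:2101.06917.

[6] M. El Chamie, G. Neglia, and K. Avrachenkov, "Distributed weight selection in consensus protocols by Schatten norm minimization," arXiv:1406.4099.

[7] R. Gaucher, A. Dieuleveut, and H. Hendrikx, "Unified breakdown analysis for Byzantine robust gossip," arXiv:2410.10418.

[8] L. Ballotta, G. Como, J. S. Shamma, and L. Schenato, "Can competition outperform collaboration? The role of misbehaving agents," arXiv:2207.01346.

[9] M. Yemini, A. Nedić, A. J. Goldsmith, and S. Gil, "Resilient distributed optimization for multi-agent cyberphysical systems," arXiv:2212.02459.

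[10] L. Xiao and S. Boyd, "Fast linear iterations for distributed averaging," *Systems & Control Letters*, vol. 53, no. 1, 2004.

[11] K. Srivastava and A. Nedić, "Distributed asynchronous constrained stochastic optimization," *IEEE J. Sel. Topics Signal Process.*, vol. 5, no. 4, 2011.

[12] S. M. Meerkov, "Principle of vibrational control: Theory and applications," *IEEE Trans. Autom. Control*, vol. 25, no. 4, 1980.
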